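# Uniform Confinement and Tone Preservation for Attraction–Repulsion Dithering in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teuber, Steidl, Gwosdek, Schmaltz and Weickert place $m$ dots by minimizing a functional in which a target measure of mass $m$ attracts the dots while the dots repel each other. In the plane they prove coercivity, which confines the minimizers to a disc that grows with $m$. We study the planar functional with kernel $|x|^\alpha$, $0<\alpha<2$, for an arbitrary target supported in a disc of radius $R$. Our results hold for every global minimizer, and more generally for every configuration that cannot be improved by relocating one dot. We prove that all dots lie in the concentric disc of radius $CR$, where $C$ depends only on $\alpha$. In any smooth window of width $s$, the number of dots differs from the target mass by at most $C\log(\mathrm e+R/s)$ if $\alpha\le1$, and by at most $C(1+R/s)^{\alpha-1}$ if $\alpha>1$. Consequently, the dots integrate functions of Hölder smoothness above $\max\{2,1+\alpha\}$ with error $\mathcal O(1/m)$, uniformly over the targets. This order is optimal.

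## 1 Introduction

A halftoning method replaces a gray value image by finitely many black dots. The dots should stay where the image is, and every region should receive about as many dots as its darkness prescribes. Following the electrostatic model of Schmaltz et al. [15], Teuber et al. [16] proposed to obtain the dots by minimizing the difference of an attraction term and a repulsion term.

On the line they computed the minimizers explicitly [16, Theorem 3.1], and both requirements can be read off from their formula. In the plane they proved that the functional with kernel $|x|^\alpha$ is coercive for $\alpha\le1$ and that coercivity fails for $\alpha\ge2$ [16, Theorem 4.2]. The resulting bound on the dots grows with their number $m$, and it gives no information about tones.

Up to normalization, the functional is the squared *energy distance* between the dots and the target. In statistics its minimizers are called *support points* [13]. For $1\le\alpha<2$, Fornasier and Hütter [7] proved that the normalized minimizers converge to the target and have bounded moments of order below $\alpha/2$. Such bounds still allow single dots to escape as $m\to\infty$. Li [12] showed that the one-dimensional containment property does not extend literally to the plane: already for $\alpha=1$ and $m=2$, a minimizer can leave the convex hull of the target.

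Colasanto et al. [5] determined the order of the minimal energy distance for Ahlfors regular targets with connected support. For such targets of dimension two it is $m^{-1/2-\alpha/4}$, which bounds the integration error by $\mathcal O(m^{-3/4})$ when $\alpha=1$. For differentiable kernels, Chen et al. [4] gave conditions under which the error of stationary configurations for a fixed integrand is of smaller order than their kernel discrepancy.

In this paper, we replace the coercivity theorem of [16] by a bound on the minimizers that depends neither on $m$ nor on the target, except through the radius of its support. It holds in the whole range $0<\alpha<2$. We also prove a planar counterpart of the one-dimensional tone preservation, which gives the optimal integration error $\mathcal O(1/m)$ for smooth functions. No regularity of the target is assumed. To our knowledge, both results are new.

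Minimality bounds the potential of the error from below. The main step is to reverse this inequality. The underlying operator has order $2+\alpha$ and has no maximum principle, so we argue by duality, using three earlier ideas.

- The dual object solves a variant of the extremal problems of Björck [2] and of Alexander and Stolarsky [1].
- Its subharmonicity is proved by the contact point argument for the biharmonic obstacle problem, due to Frehse [8] and to Caffarelli and Friedman [3]. See [6] for fractional orders.
- Its decay at a zero comes from a weighted positivity in the spirit of Mayboroda and Maz'ya [14].

We join these ideas by a pointwise inequality of Hardy type (Lemma 4.4), which needs no information on the geometry of the dots.

Section 2 introduces the functional, and Section 3 recalls the one-dimensional case. Section 4 contains the main theorem and its proof. Section 5 gives examples that show its limits, and Section 6 lists open questions.

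## 2 General Problem

Fix $\alpha\in(0,2)$. Let $\omega$ be a nonnegative measure on $\mathbb R^2$ of mass $m\in\mathbb N$, supported in the closed disc $\bar B(0,R)$. For $p=(p_k)_{k=1}^m\in\mathbb R^{2m}$ we consider

$$E(p)=\sum_{k=1}^m\int|p_k-y|^\alpha\,d\omega(y)-\sum_{k<l}|p_k-p_l|^\alpha. \tag{1}$$

For a signed measure $\varrho$ we write $U^\varrho:=|\cdot|^\alpha*\varrho$, and we set

$$P:=\{p_1,\dots,p_m\},\qquad \nu:=\sum_{k=1}^m\delta_{p_k}-\omega,\qquad u:=-U^\nu. \tag{2}$$

Moving $p_k$ to $x$ changes $E$ by $u(x)-u(p_k)+|x-p_k|^\alpha$. We call $p$ a *one-dot minimizer* if no such move decreases $E$, that is, if

$$u(x)\ge u(a)-|x-a|^\alpha\qquad\text{for all }a\in P,\ x\in\mathbb R^2. \tag{3}$$

**Remark 2.1.**

i) **Images.** The functional of [16] is obtained for $\alpha=1$ and $\omega=\sum w(i,j)\delta_{(i,j)}$, where $w$ is the darkness of the image. The continuous setting of [16] is included as well.

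ii) **Minimizers.** Every global minimizer is a one-dot minimizer. Global minimizers exist, see Subsection 4.1.

Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha$. We put $\beta:=\min\{\alpha,1\}$, so that $\beta>\alpha/2$, and

$$\Lambda(t):=\begin{cases}\log(\mathrm e+t)&\text{if }\alpha\le1,\\ (1+t)^{\alpha-1}&\text{if }\alpha>1.\end{cases}$$

For $0<r\le r'$ and $T>0$ we have

$$r^\alpha\Lambda(T/r)\le C\,(r')^\alpha\Lambda(T/r'). \tag{4}$$

We fix a radial function $\zeta\in C_c^\infty(B(0,2))$ with $0\le\zeta\le1$ and $\zeta=1$ on $\bar B(0,1)$, and write $\zeta_s:=\zeta(\cdot/s)$. A window $g$ of width $s$ is measured by

$$\|g\|_{(s)}:=\max_{0\le j\le4}s^j\|D^jg\|_\infty .$$

## 3 One-dimensional Problem

The line shows what can be hoped for. For $\alpha=1$, Theorem 3.1 of [16] says that the $k$-th dot from the left satisfies

$$\omega((-\infty,p_k))\le k-\tfrac12\le\omega((-\infty,p_k]).$$

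Hence the dots lie in the convex hull of the support of $\omega$, and $|\nu((-\infty,x])|\le\frac12$ for all $x$. Integration by parts gives

$$\Big|\sum_{k=1}^mg(p_k)-\int g\,d\omega\Big|\le\frac12\int|g'|\,dx .$$

So the error in a smooth window of any width is bounded, for every target and every $m$. The proof in [16] rests on ordering the dots, which is not possible in the plane.

## 4 Two-dimensional Problem

Our main result shows that both properties survive in a weakened form that is still uniform in $m$ and $\omega$.

**Theorem 4.1. (Uniform confinement and tone preservation)**
*Let $0<\alpha<2$, let $\omega\ge0$ have mass $m\in\mathbb N$ and support in $\bar B(0,R)\subset\mathbb R^2$, and let $p$ be a one-dot minimizer of (1). Then the following hold with a constant $C$ depending only on $\alpha$.*

*i) $|p_k|\le CR$ for $k=1,\dots,m$.*

*ii) For all $x_0\in\mathbb R^2$, $s>0$ and $g\in C_c^\infty(B(x_0,s))$,*

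$$\Big|\sum_{k=1}^mg(p_k)-\int g\,d\omega\Big|\le C\,\Lambda(R/s)\,\|g\|_{(s)} .$$

*iii) For all $k$ and $x\ne p_k$,*

$$|u(x)-u(p_k)|\le C\,|x-p_k|^\alpha\,\Lambda(R/|x-p_k|).$$

The proof occupies Subsections 4.1–4.4. We first note two consequences. The second concerns the blurred error, by which halftones are compared numerically in [16].

**Corollary 4.2. (Integration error and blurred error)**
*Under the assumptions of Theorem 4.1 the following hold.*

*i) If $R=1$ and $\gamma>\max\{2,1+\alpha\}$, then every $g$ in the Hölder space $C^\gamma(\mathbb R^2)$ satisfies*

$$\Big|\frac1m\sum_{k=1}^mg(p_k)-\frac1m\int g\,d\omega\Big|\le\frac{C_{\alpha,\gamma}}m\,\|g\|_{C^\gamma}.$$

*ii) If $G_s$ is the Gaussian density of standard deviation $s$, then $\|G_s*\nu\|_\infty\le Cs^{-2}\Lambda(R/s)$.*

**Proof:** i) The Littlewood–Paley decomposition gives $g=\sum_{n\ge0}g_n$ with $\|g_n\|_{(2^{-n})}\le C_\gamma2^{-n\gamma}\|g\|_{C^\gamma}$. Split $g_n$ by a smooth partition of unity at scale $2^{-n}$. By Theorem 4.1 i), at most $C4^n$ pieces meet the support of $\nu$. Apply Theorem 4.1 ii) to each of them, and note that $\sum_n2^{n(2-\gamma)}\Lambda(2^n)<\infty$.

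ii) A partition of unity at scale $s$ splits $G_s(x-\cdot)$ into windows whose norms $\|\cdot\|_{(s)}$ sum to at most $Cs^{-2}$. □

### 4.1 Tools from Potential Theory

We use three groups of classical facts.

**Energy.** Let $\mathcal M_0$ be the space of compactly supported finite signed measures of total mass zero. For $\varrho\in\mathcal M_0$ one has

$$\|\varrho\|^2:=-\int U^\varrho\,d\varrho=c\int|\hat\varrho(\xi)|^2|\xi|^{-2-\alpha}\,d\xi,$$

see, e.g., [5]. For a continuous, compactly supported $g$ let $[g]^2:=\int|\hat g|^2|\xi|^{2+\alpha}d\xi$. The Cauchy–Schwarz inequality gives

$$|U^\varrho(x)-U^\varrho(y)|\le\sqrt2\,\|\varrho\|\,|x-y|^{\alpha/2},\qquad\Big|\int g\,d\varrho\Big|\le C[g]\,\|\varrho\|. \tag{5}$$

We have $[\zeta_s]=Cs^{-\alpha/2}$. Moreover $[\zeta|\cdot|^\alpha]<\infty$, since the Fourier transform of $\zeta|\cdot|^\alpha$ is $\mathcal O((1+|\xi|)^{-2-\alpha})$.

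Note that $2E(p)-\|\nu\|^2$ does not depend on $p$. If $|p_k|>2R$, testing with a bump around $p_k$ gives $\|\nu\|\ge c|p_k|^{\alpha/2}$. This recovers the known coercivity of $E$ and the existence of minimizers.

**The inverse operator.** We have $\Delta|x|^\alpha=\alpha^2|x|^{\alpha-2}$, and the right-hand side is a multiple of the fundamental solution of $(-\Delta)^{\alpha/2}$. Hence a suitable real multiple $\mathcal L$ of $(-\Delta)^{1+\alpha/2}$ satisfies

$$\int|x-y|^\alpha\,\mathcal Lg(x)\,dx=g(y),\qquad\int\mathcal Lg\,dx=0\qquad(g\in C_c^\infty). \tag{6}$$

The operator $\mathcal L$ annihilates constants, and off the diagonal its kernel is a multiple of $|x-y|^{-4-\alpha}$. In particular,

$$|\mathcal Lg(x)|\le C\|g\|_{(s)}\,s^2(s+|x-x_0|)^{-4-\alpha}\qquad\text{for }g\in C_c^\infty(B(x_0,s)). \tag{7}$$

Now let $g\in C_c^\infty$, $b\in\mathbb R$ and $\ell>0$. Suppose that $|g(y)-b|\le A(1+|y-x|/\ell)^\alpha$ for all $y$, and that $|D^jg|\le A\ell^{-j}$ on $B(x,\ell)$ for $1\le j\le4$. Splitting $g-b$ by a cutoff supported in $B(x,\ell)$ gives

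$$|\mathcal Lg(x)|\le CA\,\ell^{-2-\alpha}. \tag{8}$$

**Riesz potentials.** Let $V^\varrho:=|\cdot|^{\alpha-2}*\varrho$, so that $\Delta U^\varrho=\alpha^2V^\varrho$. For nonnegative, compactly supported finite measures $\varrho,\varrho'$ the following hold [11, Chapter I].

- *Domination principle.* If $\int V^\varrho d\varrho<\infty$ and $V^\varrho\le V^{\varrho'}$ holds $\varrho$-almost everywhere, then it holds everywhere.
- *Mean value inequality.* There is a constant $c_\alpha>0$ such that for all $x$ and $t>0$,

$$V^\varrho(x)\ge c_\alpha\int_{|y-x|>t}\frac{t^\alpha\,V^\varrho(y)}{(|y-x|^2-t^2)^{\alpha/2}\,|y-x|^2}\,dy, \tag{9}$$

with equality if $\bar B(x,t)$ does not meet the support of $\varrho$.

### 4.2 An Extremal Measure

We construct a nonnegative potential that nearly vanishes on a given finite set $Q$ and whose positive charges sit near $Q$. Later $Q$ will be obtained from the dots by an inversion. We write $\sigma=\sigma^+-\sigma^-$ for the Jordan decomposition.

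**Lemma 4.3. (Construction)**
*There are constants $R_0\ge2$ and $\varepsilon_0>0$, depending only on $\alpha$, with the following property. Let $Q\subset\bar B(0,1)$ be a finite set containing $0$ and a unit vector, and let $0<\varepsilon<\varepsilon_0$. Then there are a signed measure $\sigma$ of total mass one on $\bar B(0,R_0)$, a compact set $Z\ni0$ and a number $\kappa\ge\frac18$ such that $f:=U^\sigma-\kappa$ satisfies:*

*i) $f\ge0$ on $\mathbb R^2$, $f=0$ on $Z$, and $\operatorname{supp}\sigma^-\subset Z$.*

*ii) $\sigma^+$ has mass at most $C\varepsilon^{-\alpha/2}\,\#Q$. Its support is finite and lies within distance $\varepsilon$ of $Q$.*

*iii) $\operatorname{dist}(q,Z)\le\varepsilon$ and $f(q)\le C\varepsilon^{\alpha/2}$ for all $q\in Q$.*

*iv) $f(y)\le C(1+|y|)^\alpha$ for all $y$, and $\big|\int|y|^2d\sigma\big|\le C$.*

**Proof:** Let $M\ge2$ and $\Gamma\ge1$. Consider the measures

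$$\sigma=M\sum_{q\in Q}\delta_q-\lambda,$$

where $\lambda\ge0$ is supported in $\bar B(0,\Gamma)$ and has mass $M\#Q-1$. By weak compactness, one of them maximizes $I(\sigma):=\int U^\sigma d\sigma$. Let $Z:=\operatorname{supp}\lambda$, and let $\kappa$ be the $\lambda$-average of $U^\sigma$. Varying $\lambda$ towards a point mass at $y$ shows that $U^\sigma(y)\ge\kappa$ for $|y|\le\Gamma$. Hence $U^\sigma=\kappa$ on $Z$.

If $q_0\in Q$ is a unit vector, then $\frac12(\delta_0+\delta_{q_0})$ is admissible. So $I(\sigma)\ge\frac12$ and

$$0\le\|\sigma-\delta_0\|^2=2U^\sigma(0)-I(\sigma)\le2U^\sigma(0)-\tfrac12 .$$

The function $(1-\zeta)|\cdot|^\alpha$ is nonnegative and vanishes on $Q$. Therefore (5) gives

$$U^\sigma(0)\le\int\zeta(y)|y|^\alpha\,d(\sigma-\delta_0)(y)\le C\|\sigma-\delta_0\| .$$

Together these inequalities yield, independently of $Q$, $M$ and $\Gamma$,

$$\|\sigma-\delta_0\|\le C,\qquad\tfrac14\le U^\sigma(0)\le C. \tag{10}$$

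Since $U^\sigma=|\cdot|^\alpha+U^{\sigma-\delta_0}$, it follows from (5) that $U^\sigma$ is $\frac\alpha2$-Hölder on $B(0,3)$ with constant $C$, and that

$$\big|U^\sigma(y)-U^\sigma(0)-|y|^\alpha\big|\le C|y|^{\alpha/2}.$$

We can thus fix $\Gamma=\Gamma(\alpha)$ such that $U^\sigma(y)\ge U^\sigma(0)\ge\kappa$ for $|y|\ge\Gamma$. This proves i).

Suppose that $B(q,\varepsilon/2)$ does not meet $Z$ for some $q\in Q$. Testing $\sigma-\delta_0$ with $\zeta_{\varepsilon/4}(\cdot-q)$ gives $M-1\le C\varepsilon^{-\alpha/2}$. We exclude this by taking $M$ to be a large constant times $\varepsilon^{-\alpha/2}$. In particular there is $z\in Z$ with $|z|<\varepsilon/2$, and

$$\kappa=U^\sigma(z)\ge\tfrac14-C\varepsilon^{\alpha/2}\ge\tfrac18$$

for small $\varepsilon$.

Finally we translate $\sigma$ and $Z$ by $-z$ and set $R_0:=\Gamma+1$. Then $0\in Z$, and ii), iii) and the growth bound in iv) follow from the estimates above. The moment bound follows from (5) and (10), applied to a smooth cutoff of $|y-z|^2$. □

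In the next two lemmas, $\sigma$, $Z$ and $f$ are as in Lemma 4.3. We put

$$W:=\Delta f=\alpha^2\big(V^{\sigma^+}-V^{\sigma^-}\big),\qquad W(A):=\int_AW\,dx .$$

**Lemma 4.4. (Pointwise Hardy inequality)**
*We have $W\ge0$ almost everywhere, and*

$$f(x)\le C\operatorname{dist}(x,Z)^2\,W(x)\qquad\text{for all }x\notin Z .$$

**Proof:** *Step 1: Subharmonicity.* Let $z\in Z$. Jensen's formula holds for each function $|\cdot-y|^\alpha$, and hence for $f$. Since $f(z)=0$, it reads

$$0\le\frac1{2\pi s}\int_{\partial B(z,s)}f=\frac1{2\pi}\int_{B(z,s)}\log\frac s{|x-z|}\,W(x)\,dx. \tag{11}$$

Assume that $z\notin\operatorname{supp}\sigma^+$. Then $V^{\sigma^+}$ is continuous at $z$, while $V^{\sigma^-}$ is lower semicontinuous. Dividing (11) by $s^2$ and letting $s\to0$, we get $V^{\sigma^-}(z)\le V^{\sigma^+}(z)<\infty$. This holds $\sigma^-$-almost everywhere, because $\sigma^-$ does not charge the finite set $\operatorname{supp}\sigma^+$.

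The restriction of $\sigma^-$ to $\{V^{\sigma^-}\le n\}$ has finite energy, so the domination principle applies to it. Letting $n\to\infty$ gives $V^{\sigma^-}\le V^{\sigma^+}$ everywhere. Thus $W\ge0$ and $f$ is subharmonic.

*Step 2: A Harnack inequality.* We claim that

$$W(B(x,32s))\le Cs^2\,W(x)\qquad\text{for }0<s\le\operatorname{dist}(x,Z). \tag{12}$$

For $t\le s/2$, relation (9) is an equality for $\sigma^-$ and an inequality for $\sigma^+$. So it holds for $W$. As $W\ge0$, we obtain $W(B(x,64t)\setminus B(x,t))\le Ct^2W(x)$. Summing over $t=2^{-n}s$, $n\ge1$, proves (12).

*Step 3: Finding a lighter disc.* We show that there is $\vartheta=\vartheta(\alpha)<1$ with the following property. For all $z\in Z$ and $s>0$ there is $z'\in Z$ with

$$B(z',s/8)\subset B(z,3s/4),\qquad W(B(z',s/8))\le\vartheta\,W(B(z,s)).$$

Choose $x$ with $|x-z|=s/2$. We distinguish two cases.

*Case 1:* $B(x,s/8)$ contains a point $z''\in Z$. The discs $B(z,s/8)$ and $B(z'',s/8)$ are disjoint and lie in $B(z,3s/4)$. One of them carries at most half of $W(B(z,s))$.

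*Case 2:* $B(x,s/8)$ does not meet $Z$. Every $y\in B(x,s/16)$ satisfies $\operatorname{dist}(y,Z)\ge s/16$ and $B(z,s)\subset B(y,2s)$. By (12), $W(y)\ge cs^{-2}W(B(z,s))$. So $B(x,s/16)$ carries a fixed fraction of $W(B(z,s))$. This disc lies in $B(z,s)\setminus B(z,s/8)$, and we can take $z'=z$.

*Step 4: Conclusion.* Let $s:=\operatorname{dist}(x,Z)>0$, and let $z_0\in Z$ be nearest to $x$. Starting from $B(z_0,s)$, Step 3 produces nested discs $B(z_n,8^{-n}s)$. Their centers converge to a point $z\in Z$ with $|z-x|\le2s$, and $B(z,8^{-n}s/4)\subset B(z_n,8^{-n}s)$. Hence

$$W(B(z,8^{-n}s/4))\le\vartheta^n\,W(B(x,2s)).$$

By (11), the mean of $f$ over $\partial B(z,3s)$ equals

$$\frac1{2\pi}\int_0^{3s}W(B(z,t))\,\frac{dt}t\le C\,W(B(x,5s)).$$

Since $f$ is nonnegative and subharmonic and $B(x,s)\subset B(z,3s)$, the value $f(x)$ is at most nine times this mean. Now (12) completes the proof. □

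Next we bound the mass of $W$ near the zero at the origin.

**Lemma 4.5. (Decay at a zero)**
*For all $T\ge1$,*

$$J:=\int_{B(0,2)}W(y)\,|y|^{-\alpha}\min\{1,T|y|\}^\beta\,dy\le C\Lambda(T).$$

**Proof:** Set $\eta:=\alpha/\log(\mathrm e+T)$ if $\alpha\le1$, and $\eta:=2\alpha-2$ if $\alpha>1$. Then $\tau:=\alpha-\eta$ satisfies $0<\tau<\beta$ and $j:=(\alpha+\tau)/2\le1$.

For $x,y\ne0$ let $r:=\max\{|x|,|y|\}$ and $\rho:=\min\{|x|,|y|\}/r$, and let $\phi$ be the angle between $x$ and $y$. Define

$$\mathcal A(x,y):=r^\eta\Big(1+\frac{\eta\rho^2}{4-\eta}\Big),\qquad\mathcal B(x,y):=\frac{|x-y|^\alpha-|y|^\alpha}{|x|^\tau}+\frac{|x-y|^\alpha-|x|^\alpha}{|y|^\tau}.$$

Both kernels extend continuously to $\mathbb R^2\times\mathbb R^2$, because $\eta>0$ and $\tau<\beta$. Since $f(0)=0$, we have $f(x)=\int(|x-y|^\alpha-|y|^\alpha)\,d\sigma(y)$. As $f\ge0$ vanishes on $\operatorname{supp}\sigma^-$, it follows that

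$$\iint\mathcal B\,d\sigma\,d\sigma=2\int_{x\neq0} f(x)|x|^{-\tau}\,d\sigma(x)\ge0. \tag{13}$$

*Step 1: The kernel $\mathcal A-\mathcal B$ is positive semidefinite.* Let $\Pi:=1-2\rho\cos\phi+\rho^2$, so that $|x-y|^2=|x||y|\,\Pi/\rho$. For $\rho<1$ expand

$$\Pi^{\alpha/2-1}=(1-\rho \mathrm e^{i\phi})^{\alpha/2-1}(1-\rho \mathrm e^{-i\phi})^{\alpha/2-1}=\sum_{n\ge0}C_n(\phi)\rho^n .$$

Each $C_n$ has nonnegative Fourier coefficients, so it is a positive semidefinite kernel. Also $C_0=1$ and $C_n(0)=\mathcal O(n^{1-\alpha})$.

We integrate the identity

$$\partial_\rho(\Pi/\rho)^{\alpha/2}=\tfrac\alpha2\,\rho^{-1-\alpha/2}(\rho^2-1)\,\Pi^{\alpha/2-1}$$

term by term. No constant appears, because $(\Pi/\rho)^{\alpha/2}$ contains only the powers $\rho^{n-\alpha/2}$. With $H_b:=(\rho^{b-\tau/2}+\rho^{b+\tau/2})/(2b)$ we obtain

$$|x-y|^\alpha\big(|x|^{-\tau}+|y|^{-\tau}\big)=\alpha\,(|x||y|)^{\eta/2}\sum_{n\ge0}C_n(\phi)\big(H_{n+2-\alpha/2}-H_{n-\alpha/2}\big).$$

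Here $-\alpha H_{-\alpha/2}=\rho^{-j}+\rho^{-\eta/2}$. The remaining terms of $\mathcal B$ equal $-(|x||y|)^{\eta/2}(\rho^j+\rho^{-j})$, and $r^\eta=(|x||y|)^{\eta/2}\rho^{-\eta/2}$. Hence

$$\frac{\mathcal A-\mathcal B}{(|x||y|)^{\eta/2}}=\Big[\rho^j+\frac{\eta\,\rho^{2-\eta/2}}{4-\eta}-\alpha H_{2-\alpha/2}\Big]+\alpha\sum_{n\ge1}C_n(\phi)\big(H_{n-\alpha/2}-H_{n+2-\alpha/2}\big). \tag{14}$$

For $k>0$ let $e_k:=\rho^k/(2k)$. As a function of $\log|x|-\log|y|$, it has the Fourier transform $1/(k^2+\xi^2)$. So $e_k-e_{k'}$ is positive semidefinite whenever $k\le k'$. For $b>\tau/2$,

$$H_b=\Big(1-\frac\tau{2b}\Big)e_{b-\tau/2}+\Big(1+\frac\tau{2b}\Big)e_{b+\tau/2}.$$

The two weights are nonnegative with sum $2$, and $b+\tau/2\le b+2-\tau/2$. Thus $H_b-H_{b+2}$ is positive semidefinite for $b>\tau/2$, and by continuity also for $b=\tau/2$. This covers $b=n-\alpha/2$ for all $n\ge1$.

With $a:=\alpha(1-\frac\tau{4-\alpha})\in[0,2j]$, the bracket in (14) equals

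$$a\,(e_j-e_{2-j})+(2j-a)(e_j-e_{2-\eta/2}).$$

It is positive semidefinite because $j\le1$.

By the Schur product theorem, every term in (14) is positive semidefinite. In particular, the $n$-th term is bounded in modulus by its value on the diagonal, which is $\mathcal O(n^{-1-\alpha})$. So the series converges uniformly, (14) extends to $\rho=1$, and the claim follows.

*Step 2: A bound for the charge near the origin.* Let $N(t):=\int(1-|y|^2/t^2)_+\,d\sigma(y)$. Direct integration gives

$$\int_0^\infty\Big[\Big(1-\frac{|x|^2}{t^2}\Big)_+\Big(1-\frac{|y|^2}{t^2}\Big)_+-1\Big]t^{\eta-1}dt=-\frac{2\,\mathcal A(x,y)}{\eta(2-\eta)} .$$

Since $\sigma$ has mass one, Step 1 and (13) imply $\int_0^\infty(N^2-1)\,t^{\eta-1}dt\le0$. For $t\ge R_0$, Lemma 4.3 iv) gives $|N(t)-1|\le Ct^{-2}$. Therefore

$$\int_0^{R_0}N(t)^2\,t^{\eta-1}\,dt\le C/\eta. \tag{15}$$

*Step 3: From $N$ to $W$.* The function $\alpha^2|\cdot|^{\alpha-2}*\zeta$ is smooth and radial. It can be written as $\Phi(|y|^2)$, where

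$$|\Phi''(w)|\le C(1+w)^{\alpha/2-3},\qquad \Phi(w)=\int_0^\infty(w'-w)_+\,\Phi''(w')\,dw' .$$

Substituting $w'=t^2/s^2$, we find

$$s^{-\alpha}W(B(0,s))\le\int\Phi\Big(\frac{|y|^2}{s^2}\Big)d\sigma(y)\le C\int_0^\infty|N(t)|\min\Big\{\Big(\frac ts\Big)^4,\Big(\frac st\Big)^{2-\alpha}\Big\}\frac{dt}t .$$

We multiply by $\min\{1,Ts\}^\beta$ and sum over $s=2,1,\frac12,\dots$. The range $t\ge R_0$ contributes at most $C$. By the Cauchy–Schwarz inequality and (15),

$$J\le C+C\int_0^{R_0}|N(t)|\min\{1,Tt\}^\beta\,\frac{dt}t\le C+\frac{C\,T^{\eta/2}}\eta\le C\Lambda(T).\qquad\square$$

### 4.3 Reversing the Optimality Inequality

We now turn a lower bound for $u$ into an upper bound. At large distances we assume slightly more than (3). This extra assumption is removed in Subsection 4.4.

**Proposition 4.6. (Reverse inequality)**
*Let $P\subset\mathbb R^2$ be finite and nonempty, let $\nu\in\mathcal M_0$ be nonpositive outside $P$, and let $u=-U^\nu$. Let $T>0$ satisfy $T\ge\operatorname{diam}P$, and put $\theta(s):=s^\alpha\min\{1,T/s\}^\beta$. Assume that*

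$$u(x)\ge u(a)-\theta(|x-a|)\qquad\text{for all }a\in P,\ x\in\mathbb R^2. \tag{16}$$

*Then $|u(x)-u(a)|\le C|x-a|^\alpha\Lambda(T/|x-a|)$ for all $a\in P$ and $x\ne a$.*

**Proof:** The function $\theta$ is nondecreasing, and $\theta(Ls)\le L^\alpha\theta(s)$ for $L\ge1$. By (16),

$$|u(a)-u(a')|\le\theta(|a-a'|)\qquad\text{for }a,a'\in P .$$

In view of this and (4), it suffices to bound $u(x)-u(a_0)$ from above when $x\notin P$ and $a_0\in P$ is nearest to $x$. After a translation and a dilation we may assume that $x=0$ and $|a_0|=1$. We may also increase $T$ to $\max\{T,1\}$. Then $P\subset\{1\le|x|\le2T\}$. With $v:=u-u(a_0)$, we have to show that $v(0)\le C\Lambda(T)$.

*Step 1: Duality.* Write $x^*:=x/|x|^2$, and apply Lemma 4.3 to $Q:=\{a^*:a\in P\}\cup\{0\}$. Below, $o(1)$ and $\mathcal O(\cdot)$ refer to $\varepsilon\to0$ with $P$, $\nu$ and $T$ fixed.

Let $\sigma^*$ be the image of $|y|^\alpha d\sigma(y)$ under $y\mapsto y^*$. It has total mass $U^\sigma(0)=\kappa$, and $\int(1+|x|)^\alpha d|\sigma^*|<\infty$. From $|x||x^*-y|=|y||x-y^*|$ we obtain

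$$f^*(x):=|x|^\alpha f(x^*)=U^{\sigma^*}(x)+\sigma(\{0\})-\kappa|x|^\alpha. \tag{17}$$

So $f^*$ extends to a continuous nonnegative function on $\mathbb R^2$. By Lemma 4.3 iii), $f^*=o(1)$ on $P$. Since $\nu\le0$ outside $P$, we get

$$\kappa v(0)-\int v\,d\sigma^*=\int f^*\,d\nu\le o(1). \tag{18}$$

*Step 2: A smooth minorant.* Let $\varepsilon$ be so small that $h:=16T^2\varepsilon\le1$, and set $d(x):=\max\{\operatorname{dist}(x,P),h\}$. This function is positive and 1-Lipschitz. So there is a smooth Whitney partition of unity $(\chi_i)$ with bounded overlap such that $\chi_i\ge0$ is supported in a disc $B(x_i,d(x_i)/4)$ and $|D^j\chi_i|\le Cd(x_i)^{-j}$ for $j\le4$, see [10, Section 1.4]. Let $a_i\in P$ be nearest to $x_i$, and define

$$\psi:=\sum_i\chi_i\,\big(v(a_i)-\theta(2d(x_i))\big).$$

On the support of $\chi_i$ we have $|x-a_i|\le2d(x_i)$. Hence $\psi\le v$ by (16). On this support, $d(x_i)$ and $|a_i-a|$ are also at most $3\max\{|x-a|,h\}$, for every $a\in P$. Using $\sum_iD^j\chi_i=0$, we conclude that

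$$|\psi(x)-v(a)|\le C\theta(\max\{|x-a|,h\}),\qquad|D^j\psi(x)|\le C\theta(d(x))\,d(x)^{-j} \tag{19}$$

for all $x$, all $a\in P$ and $1\le j\le4$.

We claim that $|y|^\alpha(v-\psi)(y^*)=\mathcal O(\varepsilon^\beta)$ on $\operatorname{supp}\sigma^+\setminus\{0\}$. If $y$ is within $\varepsilon$ of some $a^*$, this follows from (19) and the local $\beta$-Hölder continuity of $v$. If $|y|\le\varepsilon$, it holds because $v$ and $\psi$ grow at most like $|x|^{\alpha-\beta}$. Since $v-\psi\ge0$, Lemma 4.3 ii) now gives

$$\int(v-\psi)\,d\sigma^*\le\mathcal O(\varepsilon^{\beta-\alpha/2})=o(1). \tag{20}$$

*Step 3: Pairing with the minorant.* Let $S\ge4T$. For $|x|\ge S$, the quantities $d(x)$, $|x-a|$ and $|x|$ are comparable, and $|\psi(x)|\le C\theta(|x|)$ because $v(a_0)=0$. So $\zeta_S\psi$ also satisfies (19). We apply (8) with $\ell=d(x)/2$ and $b=v(a)$, where $a\in P$ is nearest to $x$. This gives

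$$|\mathcal L(\zeta_S\psi)(x)|\le C\theta(d(x))\,d(x)^{-2-\alpha}\le C\,d(x)^{-2}\min\{1,T/|x|\}^\beta .$$

By (6) and (17),

$$\int f^*\,\mathcal L(\zeta_S\psi)\,dx=\int\zeta_S\psi\,d\sigma^*-\kappa\psi(0).$$

Moreover $\psi(0)\le C$ by (19). Letting $S\to\infty$, we obtain

$$\int\psi\,d\sigma^*\le C\kappa+C\int f^*(x)\,d(x)^{-2}\min\{1,T/|x|\}^\beta\,dx. \tag{21}$$

*Step 4: The remaining integral.* For $|x|\le\frac12$ we have $d(x)\ge\frac12$, and $f^*(x)\le C$ by Lemma 4.3 iv). So this region contributes at most $C$. For $|x|>\frac12$ and $y=x^*$ we claim that

$$\operatorname{dist}(y,Z)\le3|y|^2d(x). \tag{22}$$

Let $a\in P$ be nearest to $x$. If $|a|<|x|/2$, then $d(x)\ge|x|/2$, and $0\in Z$ gives $\operatorname{dist}(y,Z)\le|y|\le2|y|^2d(x)$. If $|a|\ge|x|/2$, then

$$|y-a^*|=\frac{|x-a|}{|x||a|}\le2|y|^2d(x).$$

In this case $|x|\le4T$, so that $\operatorname{dist}(a^*,Z)\le\varepsilon\le|y|^2d(x)$. This proves (22).

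We substitute $x=y^*$, $dx=|y|^{-4}dy$, and recall that $f=0$ on $Z$. By (22) and Lemmas 4.4 and 4.5, the region $|x|>\frac12$ contributes at most

$$9\int_{B(0,2)\setminus Z}\frac{f(y)}{\operatorname{dist}(y,Z)^2}\,|y|^{-\alpha}\min\{1,T|y|\}^\beta\,dy\le CJ\le C\Lambda(T).$$

Combining (18), (20) and (21) with $\kappa\ge\frac18$ gives $v(0)\le C\Lambda(T)+o(1)$. It remains to let $\varepsilon\to0$. □

**Corollary 4.7. (Windows)**
*Under the assumptions of Proposition 4.6, every $g\in C_c^\infty(B(x_0,s))$ satisfies*

$$\Big|\int g\,d\nu\Big|\le C\Lambda(T/s)\,\|g\|_{(s)}.$$

**Proof:** Let $s':=\operatorname{dist}(x_0,P)$, attained at $a\in P$. Assume first that $s'\le2s$. Proposition 4.6 and (4) give

$$|u(x)-u(a)|\le C(s+|x-x_0|)^\alpha\Lambda(T/s).$$

By (6) we have $\int g\,d\nu=-\int(u-u(a))\,\mathcal Lg\,dx$, and the claim follows from (7).

If $s'>2s$, then $\nu\le0$ on $B(x_0,s')$. The first case, applied at width $s'$, gives

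$$\Big|\int g\,d\nu\Big|\le-\|g\|_\infty\int\zeta_{s'/2}(x-x_0)\,d\nu(x)\le C\Lambda(T/s')\,\|g\|_\infty .$$

Since $\Lambda$ is increasing, this proves the claim. □

### 4.4 Proof of Theorem 4.1

By scaling we may assume that $\max\{R,|p_1|,\dots,|p_m|\}=1$. Then $\nu$ is supported in $\bar B(0,1)$. We first show that (16) holds with $T\le C$, and then that $R\ge c$.

*Step 1: The far field.* Since $\nu$ has mass zero, $u(x)=\mathcal O(|x|^{\alpha-1})$ at infinity. Hence

$$K:=\sup_x\frac{|u(x)-u(p_1)|}{(1+|x|)^{\alpha-\beta}}<\infty .$$

For $a\in P$ and $|x-a|\ge2$ we have $u(x)-u(a)\ge-3K|x-a|^{\alpha-\beta}$. Together with (3), this shows that (16) holds with $T:=2+(3K)^{1/\beta}$.

By Proposition 4.6, $|u(x)-u(p_1)|\le C\Lambda(T)$ for $|x|\le3$. For $|x|\ge3$ we apply Corollary 4.7 to $g(y)=\zeta(y)(|x-y|^\alpha-|x|^\alpha)$ and obtain $|u(x)|\le C\Lambda(T)|x|^{\alpha-1}$. Comparing the two bounds at $|x|=3$ gives $|u(p_1)|\le C\Lambda(T)$. Altogether,

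$$K\le C\Lambda\big(2+(3K)^{1/\beta}\big).$$

The right-hand side grows like $\log K$ if $\alpha\le1$, and like $K^{\alpha-1}$ if $\alpha>1$. Since $\alpha<2$, it follows that $K\le C$ and $T\le C$. Thus

$$\Big|\int g\,d\nu\Big|\le C\Lambda(1/s)\,\|g\|_{(s)},\qquad|u(x)-u(a)|\le C|x-a|^\alpha\Lambda(1/|x-a|) \tag{23}$$

for all $g\in C_c^\infty(B(x_0,s))$, $a\in P$ and $x\ne a$.

All three assertions follow from (23) once we know that $R\ge c$. So assume that $R<\frac18$. Then some $a\in P$ has $|a|=1$. Outside $\bar B(0,R)$, the measure $\nu$ is nonnegative and is carried by $P$. Put

$$k(x,y):=|x|^\alpha+|y|^\alpha-|x-y|^\alpha,\qquad\text{so that}\qquad u(x)-u(0)=\int k(x,y)\,d\nu(y).$$

*Step 2: Confinement for $\alpha\le1$.* The function $g:=k(a,\cdot)$ is nonnegative, with $g(0)=0$ and $g(a)=2$. By (3) we have $\int g\,d\nu\le1$, whereas $\int(1-\zeta_R)g\,d\nu\ge2$. Therefore $\int\zeta_Rg\,d\nu\le-1$.

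Write $\zeta_Rg$ as the sum of the smooth functions $(\zeta_s-\zeta_{s/2})g$ over $s=2^{-n}R$, $n\ge0$. Their norms $\|\cdot\|_{(2s)}$ are at most $Cs^\alpha$. Now (23) gives

$$1\le CR^\alpha\log(\mathrm e+1/R),$$

and hence $R\ge c$.

*Step 3: Confinement for $\alpha>1$.* Now $u\in C^1$, and (3) implies $\nabla u=0$ on $P$. We use this in a dilation identity of Pohozaev type for the outer dots. Split $\nu=\nu_1+\nu_2+\nu_3$, where

$$\nu_1:=\nu|_{\{|x|>4R\}},\qquad\nu_2:=(1-\zeta_R)\,\nu|_{\{|x|\le4R\}},\qquad\nu_3:=\zeta_R\,\nu .$$

The measures $\nu_1$ and $\nu_2$ are nonnegative. For $R\le s\le1$, the function $\zeta_{4s}-\zeta_s$ is nonnegative and vanishes on $\bar B(0,R)$. By (23), its integral against $\nu$ is at most $Cs^{1-\alpha}$. Taking $s=R$, and then summing over dyadic $s$, we get

$$\nu_2(\mathbb R^2)\le CR^{1-\alpha},\qquad\int|x|^{\alpha-1}\,d\nu_1\le C\log(1/R). \tag{24}$$

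Let $k'(x,y):=x\cdot\nabla_xk(x,y)$. Then $\int k'(x,y)\,d\nu(y)=x\cdot\nabla u(x)=0$ for $x\in P$. By homogeneity, $k'(x,y)+k'(y,x)=\alpha k(x,y)$. Integration against $\nu_1$ gives

$$\frac\alpha2\iint k\,d\nu_1\,d\nu_1=-\iint k'(x,y)\,d(\nu_2+\nu_3)(y)\,d\nu_1(x). \tag{25}$$

For $|y|\le|x|$ we have $|k'(x,y)|\le C|x|^{\alpha-1}|y|$. For $|x|>4R$ the function $\zeta_R\,k'(x,\cdot)$ is smooth, and its norm $\|\cdot\|_{(2R)}$ is at most $C|x|^{\alpha-1}R$. By (23) and (24), the right-hand side of (25) is therefore at most $CR^{2-\alpha}\log(1/R)$.

The double integral on the left of (25) equals $\|\nu_1-\nu_1(\mathbb R^2)\delta_0\|^2$. The function $\zeta-\zeta_{1/2}$ is nonnegative, vanishes at $0$ and equals $1$ at $a$. Testing with it in (5) shows that this norm is at least $c$. Thus

$$c\le R^{2-\alpha}\log(1/R),$$

and again $R\ge c$. This completes the proof of Theorem 4.1. □

## 5 Examples

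The following examples show which parts of the result cannot be improved.

**First example.** The order $1/m$ in Corollary 4.2 is optimal, no matter how the dots are chosen. Fix two disjoint closed discs in $B(0,1)$. Let $\omega$ have mass $m-\frac12$ in the first and mass $\frac12$ in the second. Fix $g\in C_c^\infty$ with values in $[0,1]$ that is $0$ on the first disc and $1$ on the second.

For any configuration put $t_k:=g(p_k)$. The distance from $\sum_kt_k$ to the integers is at most $2\sum_kt_k(1-t_k)$. Hence

$$\frac12\le\Big|\int g\,d\nu\Big|+2\int g(1-g)\,d\nu .$$

So for every $m$, one of the two fixed functions $g$ and $g(1-g)$ has a normalized error of at least $1/(6m)$.

**Second example.** Theorem 4.1 fails for critical points. Let $\alpha=1$ and $\omega=\frac m2(\delta_{(0,1)}+\delta_{(0,-1)})$. Define $p_k=(x_k,0)$ by

$$\frac{x_k}{\sqrt{1+x_k^2}}=\frac{2k-1-m}m,\qquad k=1,\dots,m .$$

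Then $E$ is smooth near $p$ and $\nabla E(p)=0$. However, $R=1$ and $x_m=(m-1)/\sqrt{2m-1}$, which is unbounded in $m$.

**Third example.** The range of exponents cannot be extended to $\alpha=2$. In that case $E$ depends only on $\sum_kp_k$, see the proof of [16, Theorem 4.2 iii)]. For $m\ge2$ the set of global minimizers is therefore unbounded.

## 6 Conclusions

For $0<\alpha<2$ and any compactly supported planar target, the one-dot minimizers of the dithering functional stay in a fixed multiple of any disc containing the target. They also reproduce its tones with an error that does not grow with the number of dots.

Several questions remain open. Our constants are not explicit, and the best constant in Theorem 4.1 i) is unknown. We do not know the optimal growth of $\Lambda$, and in particular whether the logarithm is needed for $\alpha=1$. The proof is specific to the plane, where the weight $d^{-2}$ in (21) exactly matches Lemma 4.4, and we make no claim in higher dimensions. Finally, the algorithm in [16] is only known to approach critical points, to which the theorem does not apply. It would be useful to know how many relocations of single dots are needed to reach a configuration with the guarantees proved here.

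## References

[1] R. Alexander and K. B. Stolarsky. Extremal problems of distance geometry related to energy integrals. *Transactions of the American Mathematical Society*, 193:1–31, 1974.

[2] G. Björck. Distributions of positive mass, which maximize a certain generalized energy integral. *Arkiv för Matematik*, 3:255–269, 1956.

[3] L. A. Caffarelli and A. Friedman. The obstacle problem for the biharmonic operator. *Annali della Scuola Normale Superiore di Pisa*, 6:151–184, 1979.

[4] Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, and C. J. Oates. Stationary MMD points. arXiv:2505.20754, 2025.

[5] F. Colasanto, M. Focardi, M. Fornasier, and F. Mattesini. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497, 2026.

[6] D. Danielli, A. Haj Ali, and A. Petrosyan. The obstacle problem for a higher order fractional Laplacian. arXiv:2305.07201, 2023.

[7] M. Fornasier and J.-C. Hütter. Consistency of probability measure quantization by means of power repulsion-attraction potentials. arXiv:1310.1120, 2013.

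[8] J. Frehse. On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Mathematica*, 9:91–103, 1973.

[9] L. Grafakos. *Modern Fourier Analysis*. Springer, New York, third edition, 2014. (Littlewood–Paley decomposition of Hölder spaces, used in Corollary 4.2.)

[10] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin, 1983.

[11] N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, Berlin, 1972.

[12] Z. Li. Unconstrained support points can leave a convex support. arXiv:2611.00514, 2026.

[13] S. Mak and V. R. Joseph. Support points. *The Annals of Statistics*, 46:2562–2592, 2018.

[14] S. Mayboroda and V. Maz'ya. Boundedness of the gradient of a solution and Wiener test of order one for the biharmonic equation. *Inventiones Mathematicae*, 175:287–334, 2009.

[15] C. Schmaltz, P. Gwosdek, A. Bruhn, and J. Weickert. Electrostatic halftoning. *Computer Graphics Forum*, 29(8):2313–2327, 2010.

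[16] T. Teuber, G. Steidl, P. Gwosdek, C. Schmaltz, and J. Weickert. Dithering by differences of convex functions. *SIAM Journal on Imaging Sciences*, 4(1):79–108, 2011. Theorem numbers refer to the preprint of April 29, 2010.
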